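# Asymptotically Exact Swap Counts for Local Search Proportional Approval Voting with $n\ge k^5$ Voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional Approval Voting (PAV) chooses $k$ candidates so as to maximise the total harmonic utility of $n$ voters. Its local search version replaces one committee member at a time for as long as the score improves. Kraiczy and Elkind showed that this may take $\Omega(k^{\log k})$ swaps, and Neoh and Teh raised the bound to $2^{\Omega(k)}$. For every $n\ge k^5$, we determine the worst-case number of swaps up to a factor of $1+o(1)$ as $k\to\infty$. Let $L=\operatorname{lcm}(1,\dots,k)=e^{(1+o(1))k}$. In the worst case, lexicographic better response makes $(1+o(1))\,nL\ln k$ swaps, and no pivoting rule is asymptotically worse. Best response makes $(\frac12+o(1))\,nL$ swaps, and no pivoting rule is asymptotically better. For the same range of $n$, we obtain equally precise bounds when each swap must gain at least $\varepsilon$, for every $\varepsilon\le n/k^2$. At the standard threshold $\varepsilon=n/k^2$, the two worst cases are $(1+o(1))k^2\ln k$ and $(\frac12+o(1))k^2$.

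## 1 Introduction

In an approval-based committee election, each of $n$ voters names the candidates she finds acceptable, and $k$ candidates must be chosen. Proportional Approval Voting (PAV) credits a committee with $H_u=1+\frac12+\dots+\frac1u$ points for each voter who approves $u$ of its members, and selects a committee of maximum score. The rule has strong proportionality guarantees [1], but it is NP-hard to compute [3]. Aziz et al. [2] showed that approximate local optima retain key guarantees, and proposed the following algorithm.

> **Algorithm ($\varepsilon$-ls-PAV).** Start from any committee of size $k$. While some swap of a member for a non-member raises the score by at least $\varepsilon$, perform such a swap.

A *pivoting rule* decides which swap to perform. *Best response* takes a swap of maximum gain. *Lexicographic better response* takes the first acceptable swap with respect to a fixed order of the candidates.

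Scores lie between $0$ and $nH_k$, so for $\varepsilon=n/k^2$ there are at most $k^2H_k$ swaps. Scores are also multiples of $1/L$, where $L=\operatorname{lcm}(1,\dots,k)$. Hence the threshold $0^+:=1/L$ admits every improving swap, and there are then at most $nH_kL$ swaps.

Kraiczy and Elkind [5] proved that $0^+$-ls-PAV with lexicographic better response can make $\Omega(k^{\log k})$ swaps on elections with $\mathrm{poly}(k)$ voters. Neoh and Teh [8] improved this to $2^{\Omega(k)}$ swaps under every pivoting rule. Their bound leaves the constant in the exponent undetermined, and it does not distinguish between pivoting rules. This leads to the following question.

**Question.** *How many swaps can $\varepsilon$-ls-PAV make, and how does the answer depend on the pivoting rule?*

We answer it for all $n\ge k^5$ and $0<\varepsilon\le n/k^2$. Let $\delta$ be $\varepsilon$ rounded up to a multiple of $1/L$. The last two rows of the table give the worst case over elections, initial committees and candidate orders. They are exact up to a factor of $1\pm O(1/\log k)$.

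| | $\varepsilon=0^+$ | $\varepsilon=n/k^2$ | any $\varepsilon\le n/k^2$ |
|---|---|---|---|
| Earlier lower bound | $2^{\Omega(k)}$, every rule [8] | $\Omega(k^2)$, adversarial swaps [5] | |
| Lexicographic better response | $nL\ln k$ | $k^2\ln k$ | $(n\ln k)/\delta$ |
| Best response | $nL/2$ | $k^2/2$ | $n/(2\delta)$ |

The upper bound for lexicographic better response holds for every pivoting rule. So does the lower bound for best response, even for randomised rules, because in our instance the algorithm never has a choice. The two rules are therefore asymptotically the worst and the best possible in this range. In particular, with $k^5$ voters every rule needs $e^{(1+o(1))k}$ swaps in the worst case.

Our elections have at most $n$ candidates. We also show that $O(k)$ candidates and $O(k^4)$ voters suffice to force $0^+$-ls-PAV to make at least $L$ swaps.

### 1.1 Roadmap of the Proof

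An execution that meets the upper bound must raise the score by nearly the largest possible total, and it must do so in the smallest possible steps. We treat these two requirements separately.

Section 3 deals with the first. We show that, after a short initial phase, best response can gain only about $n/2$. We then build two elections, called *ladders*, in which the score climbs in nearly equal steps by about $n\ln k$ and $n/2$, respectively. This settles the case of large thresholds, including $n/k^2$.

Section 4 deals with the second. We attach to a ladder a counter that releases the gain of each round in steps of exactly $\delta$. The counter occupies only an $O(1/\log k)$ fraction of the seats and voters, so the leading constants are preserved.

### 1.2 Related Work

The upper bound obtained by dividing the range of the score by the threshold is due to Aziz et al. [2]. The role of $L$ is already noted by Skowron et al. [10]. From Kraiczy and Elkind [5] we take three ideas: giving each seat its own column of candidates, protecting a column by voters who approve all of it, and letting each move in a slow column restart the faster ones.

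The closest work is that of Neoh and Teh [8]. They prove that finding a locally optimal committee is PLS-complete, and derive their $2^{\Omega(k)}$ bound from a Max-Cut construction of Michel and Scott [6]. They also show that polynomially many voters can encode exponentially large weights, up to scaling. Our Lemma 10 is a form of this principle with the scale fixed at $1/L$.

Heimann, Hoang and Hougardy [4] construct constraint satisfaction instances with two variables per level and a unique, exponentially long improving sequence of unit gains. Our counter has the same features. In addition, it allows arbitrary bases, and its weights are proportional to the length of its run.

Peters, Vaish and Yadav [9] show that local optima of PAV achieve $2/3$ of the optimal score. They also exhibit local optima in which voters have one representative although nearly two are attainable. Inequality (3) below is an additive counterpart of their guarantee, proved by the standard exchange argument for submodular functions (cf. [7]). Our second ladder moves gradually from one representative per voter to two.

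## 2 Preliminaries

Write $[j]=\{1,\dots,j\}$ and $H_0=0$. An *election* consists of $n$ voters, a candidate set $C$, a ballot $A_v\subseteq C$ for each voter $v$, and a committee size $k$. A *committee* is a set $W\subseteq C$ of size $k$. The *satisfaction* of $v$ is $u_v=|A_v\cap W|$, and the *score* of $W$ is $\mathrm{sc}(W)=\sum_v H_{u_v}$.

For $a\in W$ and $b\notin W$, the *gain* of the swap $(a,b)$ is
$$\Delta(W,a,b)=\mathrm{sc}\big((W\setminus\{a\})\cup\{b\}\big)-\mathrm{sc}(W).$$
Each voter contributes at most $1$ to a gain. Define
$$\mathrm{loss}(W,a)=\sum_{v:\,a\in A_v}\frac1{u_v},\qquad \mathrm{add}(W,b)=\sum_{v:\,b\in A_v}\frac1{u_v+1}.$$
Considering each voter separately gives
$$\Delta(W,a,b)=\mathrm{add}(W,b)-\mathrm{loss}(W,a)+\sum_{v:\,a,b\in A_v}\frac1{u_v(u_v+1)},\tag{1}$$
$$\sum_{a\in W}\mathrm{loss}(W,a)=|\{v:u_v\ge1\}|.\tag{2}$$

Throughout, $L=\operatorname{lcm}(1,\dots,k)$ and $\delta=\lceil\varepsilon L\rceil/L$. The only outside result we use is the prime number theorem, in the form $L=e^{(1+o(1))k}$. A swap is *good* if its gain is at least $\varepsilon$, or equivalently at least $\delta$.

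As in [5], lexicographic better response is specified by a linear order on $C$. It finds the first $b\notin W$ that occurs in a good swap, and exchanges it with the first $a\in W$ for which $(a,b)$ is good. Best response may break ties arbitrarily. An execution is *forced* if exactly one swap is good at each of its committees other than the last. From its initial committee, every pivoting rule follows it.

We write $\mathrm{Lex}(n,k,\varepsilon)$, $\mathrm{Best}(n,k,\varepsilon)$ and $\mathrm{Forced}(n,k,\varepsilon)$ for the maximum number of swaps in a lexicographic, best-response and forced execution, respectively. The maximum ranges over elections with $n$ voters, at most $n$ candidates and committee size $k$, and over all initial committees and candidate orders. A voter who approves all of $C$ affects no gain, so a lower-bound construction may use fewer than $n$ voters.

All constants in $O(\cdot)$ are absolute, and in the lower bounds $k$ is sufficiently large. Statements marked ★ are proved in Appendix A.

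## 3 Warm-up: Tight Bounds for $\frac{n}{k^2}$-ls-PAV

We begin with upper bounds, which need no assumptions on the parameters.

**Theorem 1.** *In every election and for every $\varepsilon>0$, every execution of $\varepsilon$-ls-PAV makes at most $nH_k/\delta$ swaps. Best response makes at most $(\frac12+\frac1k)\frac n\delta+\lceil2k\ln k\rceil$ swaps.*

*Proof.* The first claim holds because scores lie in $[0,nH_k]$.

Let $O$ be an optimal committee, and suppose that best response makes a swap of gain $\beta>0$ at $W$. Match $W\setminus O$ with $O\setminus W$. This gives at most $k$ swaps at $W$, whose gains sum to at most $k\beta$.

Consider a voter with satisfaction $u$ who approves $x$ members of $W\setminus O$ and $y$ members of $O\setminus W$. By (1), she contributes at least $\frac y{u+1}-\frac xu$ to this sum, where $x/u$ is read as $0$ if $u=0$. Concavity of the harmonic numbers and $x\le u$ give
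$$H_{u-x+y}-H_u\le\frac{y-x}{u+1}\le\frac y{u+1}-\frac xu+\frac12.$$
Summing over the voters, we obtain
$$\mathrm{sc}(O)-\mathrm{sc}(W)\le k\beta+\frac n2.\tag{3}$$

Put $e(W)=\mathrm{sc}(O)-\mathrm{sc}(W)-n/2$. By (3), the next committee $W'$ has $e(W')\le(1-\frac1k)e(W)$. Initially $e\le nk$, so $e\le n/k$ after $\lceil2k\ln k\rceil$ swaps. From then on, the score can rise by at most $n/2+n/k$. ∎

The rest of this section matches these bounds for large thresholds, including $\varepsilon=n/k^2$.

**Theorem 2.** *Let $k$ be sufficiently large, $n\ge k^5$, $\varepsilon\le n/k^2$ and $\delta>n/k^3$. Then*
$$\mathrm{Lex}(n,k,\varepsilon)\ge\Big(1-O\big(\tfrac1{\log k}\big)\Big)\frac{nH_k}\delta,\qquad \mathrm{Forced}(n,k,\varepsilon)\ge\Big(\frac12-O\big(\tfrac1{\log k}\big)\Big)\frac n\delta.$$

**Columns and patterns.** In our elections the candidates are partitioned into *columns*, one for each seat. A *transversal* is a committee with one candidate from each column. For a subset $X$ of a column, $\overline X$ denotes its complement in that column.

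A *guard* of a column is a voter whose ballot is that column. Guards are unaffected by swaps within a column. If two columns have $\gamma$ guards each, then at a transversal these guards contribute $-\gamma+\gamma/2=-\gamma/2$ to any swap from one column to the other.

A *pattern* $\pi=(X,Y)$ is a pair of subsets of two different columns. We view it as the function $\pi(W)=|W\cap X|\cdot|W\cap Y|\in\{0,1\}$ on transversals. A group of voters *realises* a function $f$ if its contribution to the score equals $f$ plus a constant on all transversals.

**Lemma 3.** *Suppose there are $k$ columns. For every pattern $\pi$ and every $2\le j\le k$, three voters suffice to realise $-\frac{\pi}{j(j-1)}$.*

*Proof.* Let $\pi=(X,Y)$, and let $Z$ be a union of $j-2$ columns that $\pi$ does not use. Take the ballots $Z\cup X\cup Y$, $Z\cup\overline X$ and $Z\cup\overline Y$. For $x=|W\cap X|$ and $y=|W\cap Y|$ in $\{0,1\}$, they contribute
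$$H_{j-2+x+y}+H_{j-1-x}+H_{j-1-y}=H_{j-2}+2H_{j-1}-\frac{xy}{j(j-1)}.\qquad∎$$

**Tracks.** A *track* of length $M$ is a sequence $F_0,\dots,F_M$ of distinct transversals, in which two terms differ in exactly one column if and only if they are consecutive. The swap from $F_s$ to $F_{s+1}$ is a *forward swap*.

A track is *$\ell$-simple* if its terms are exactly the transversals on which all patterns in some list vanish, and each column is used by at most $\ell$ patterns in the list. The next lemma keeps local search on such a track.

**Lemma 4.** *Let $\ell$ and $P$ be positive integers. Consider an election with $k$ columns and an $\ell$-simple track whose forward swaps are good. We can add at most $9k\ell P$ voters so that the forward swaps stay good, while every other swap at a committee of the track whose gain was at most $P$ is now not good.*

*Proof.* For each pattern $\pi$ in the list, add $2P$ copies of the three voters from Lemma 3 with $j=2$. They realise $-P\pi$. There are at most $k\ell/2$ patterns, so this adds at most $3k\ell P$ voters, and each candidate is approved by at most $2\ell P$ of them. Also add $6\ell P$ guards to each column.

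Consider the contribution of the new voters to a swap at a committee of the track.

- If the swap stays on the track, they contribute $0$. Such a swap is either forward or the reverse of a forward swap, and in the latter case its gain is negative.
- If it leads to a transversal off the track, they contribute at most $-P$.
- If it involves two columns, they contribute at most $2\ell P-3\ell P\le-P$. ∎

**Lemma 5.** *Let the candidates of two columns be labelled by integers in $[0,Q)$, or by elements of $\mathbb Z_Q$, where $Q\ge2$. Let $z,z'$ be the labels selected by a transversal. The condition $z\in\{z',z'+1\}$ is equivalent to the vanishing of $O(\log^2Q)$ patterns.*

*Proof.* Write $z$, $z'$ and $z'+1$ in binary. The condition fails exactly when $z$ differs from $z'$ in some digit $i$ and from $z'+1$ in some digit $j$. Fix $i$, $j$ and the values of these two digits of $z$. The resulting event is the conjunction of a condition on $z$ and a condition on $z'$, so it is a pattern. ∎

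**Ladders.** Consider $K$ columns with candidates $c_{i,r}$, where $i\in[K]$ is the column and $r\in\{0,\dots,R\}$ is the row. The *time* of $c_{i,r}$ is $(r-1)K+i$. For $0\le t\le KR$, let $W_t$ consist of the candidates with times $t-K+1,\dots,t$. Thus, for $t=rK+i$ with $0\le i<K$, the committee $W_t$ uses row $r+1$ in the first $i$ columns and row $r$ in the others.

The sequence $W_0,\dots,W_{KR}$ is a track. If $z_i$ denotes the row selected in column $i$, its terms are exactly the transversals with
$$z_i\in\{z_{i+1},z_{i+1}+1\}\ \text{ for all }i<K,\qquad z_1\in\{z_K,z_K+1\}.\tag{4}$$

**Definition 6.** An election on these candidates, with $n_0$ voters and committee size $K$, is a *ladder with step $g$* if:

- **(L1)** $\mathrm{sc}(W_{t+1})-\mathrm{sc}(W_t)\ge g$ for all $t<KR$;
- **(L2)** $\mathrm{loss}(W_t,a)\ge n_0/(2K)$ for all $t$ and all $a\in W_t$;
- **(L3)** $\Delta(W_t,a,b)\le7g$ for all $t$, all $a\in W_t$ and all *eligible* $b\notin W_t$.

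In a *weak* ladder, the eligible candidates at $W_t$ are those with time at most $t+1$. In a *strong* ladder, all non-members are eligible.

By (L1), $gKR\le n_0H_K$, so every ladder has $R\le n_0/g$. In the next two constructions, $K$ is sufficiently large, and $g\ge K$ and $n'\ge gK^2/2$ are integers.

**Construction 1 [A weak ladder].** Put $\nu=\lfloor n'/K\rfloor$ and $U=\lfloor K/4\rfloor$. For $0\le u<U$ and $s\in[\nu]$, give the integer $u\nu+s$ the weight $\frac1{u+1}$.

Set $\theta_0=\nu$. Given $\theta_{r-1}$, let $\theta_r\le U\nu$ be the least integer such that the *block* $(\theta_{r-1},\theta_r]$ has total weight at least $g$. Let $R$ be the last index for which this is possible.

There is one voter $(i,s)$ for each $i\in[K]$ and $s\in[\nu]$. With column indices taken modulo $K$, her ballot is
$$\{c_{i+u,r}:\ 0\le u<U,\ \ u\nu+s\le\theta_r\}.$$
Thus the candidates become more popular from row to row, and all voters' satisfactions rise together.

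**Lemma 7 (★).** *Construction 1 is a weak ladder with step $g$ and at most $n'$ voters, and $gKR\ge(H_K-O(1))\,n'$.*

**Construction 2 [A strong ladder].** Put
$$D=\lfloor\sqrt K\rfloor,\qquad \mu=\Big\lceil\frac{2g}D\Big\rceil,\qquad R=\Big\lfloor\frac{n'}{\mu K(D+6)}\Big\rfloor-2.$$
For an integer $s$, let $X_s$ be the set of candidates in column $s \pmod K$ whose time is at least $s$. For each $d\in[D]$ and $1-D\le s\le KR+D$, there are $\mu$ voters of *type* $(s,d)$, with ballot
$$X_{s-d}\cup\overline{X_s}\cup X_{s+d}.$$
Each column also has $6\mu(R+2)$ guards. As $t$ passes $s-d$, $s$ and $s+d$, the satisfaction of type $(s,d)$ runs through $1,2,1,2$.

**Lemma 8 (★).** *Construction 2 is a strong ladder with step $g$ and at most $n'$ voters, and $gKR\ge(\frac12-O(K^{-1/2}))\,n'$.*

*Proof of Theorem 2.* Take either ladder with
$$K=k,\qquad g=\lceil\delta\rceil=\lceil\varepsilon\rceil,\qquad n'=\lfloor(1-6/\ln k)\,n\rfloor.$$
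These parameters are admissible because $k^2<g\le n/k^2+1$. Put $\xi=n/g\ge k^2/2$. Since $R\le\xi$, the track $(W_t)$ is $O(\log^2\xi)$-simple by (4) and Lemma 5. Its forward swaps are good by (L1).

Apply Lemma 4 with $P=7g$. As $(\ln\xi)^2/\xi$ decreases for $\xi\ge e^2$, the number of new voters is
$$O(kg\log^2\xi)=O\Big(nk\,\frac{\log^2\xi}\xi\Big)=O\Big(n\,\frac{\log^2k}k\Big).$$
So there are at most $n$ voters in total, and there are $k(R+1)\le n$ candidates.

By (L3), the forward swap is now the only good swap at $W_t$ that brings in an eligible candidate. For the strong ladder, the execution from $W_0$ is therefore forced. For the weak ladder, lexicographic better response follows the track when the candidates are ordered by time. In both cases there are at least $KR\ge(1-k^{-2})\,gKR/\delta$ swaps, and Lemmas 7 and 8 complete the proof. ∎

## 4 Main Result

We now remove the lower bound on the threshold.

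**Theorem 9.** *For all sufficiently large $k$, all $n\ge k^5$ and all $0<\varepsilon\le n/k^2$,*
$$\mathrm{Lex}(n,k,\varepsilon)=\Big(1-O\big(\tfrac1{\log k}\big)\Big)\frac{nH_k}\delta,$$
*and both $\mathrm{Forced}(n,k,\varepsilon)$ and $\mathrm{Best}(n,k,\varepsilon)$ are*
$$\Big(\frac12\pm O\big(\tfrac1{\log k}\big)\Big)\frac n\delta.$$
*In particular, for $\varepsilon=0^+$ these quantities are $(1+o(1))\,nL\ln k$ and $(\frac12+o(1))\,nL$, respectively.*

### 4.1 Proof Overview

A *round* of a ladder moves each of its $K$ columns up by one row and gains at least $Kg$. We stretch each round to about $Kg/\delta$ swaps. After column $K-1$ has moved, a counter must complete a long run before column $K$ can move.

Additional voters pay $\delta$ for each step of the counter. When column $K$ moves, they take these payments back, and the ladder's gain from that round covers the loss. The counter is cyclic, so it is then ready for the next round.

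Section 4.2 shows that such payments need few voters, and Section 4.3 builds the counter. Section 4.4 assembles the election, and Section 4.5 rules out shortcuts.

### 4.2 First Steps: Arbitrary Weights

**Lemma 10.** *Suppose there are $k$ columns. For every pattern $\pi$ and every $w\in\frac1L\mathbb Z$, the function $w\pi$ can be realised by $O(k^2+|w|)$ voters.*

*Proof.* Let $G_j$ be the additive group generated by $1,\frac12,\dots,\frac1j$. Then $G_1=\mathbb Z$ and $G_k=\frac1L\mathbb Z$.

Set $w_k=w$. Given $w_j\in G_j$ with $j\ge2$, choose an integer $0\le a_j<j$ such that $w_j-a_j/j\in G_{j-1}$, and put
$$w_{j-1}=w_j+\frac{a_j}{j(j-1)}=w_j-\frac{a_j}j+\frac{a_j}{j-1}\in G_{j-1}.$$
This yields
$$w=w_1-\sum_{j=2}^k\frac{a_j}{j(j-1)},\qquad w_1\in\mathbb Z,\quad |w_1|\le|w|+H_k.$$
By Lemma 3, the terms $-\frac{a_j}{j(j-1)}\pi$ need $O(k^2)$ voters altogether.

It remains to realise $w_1\pi$. Six voters realise $-\pi$, again by Lemma 3. To realise $\pi=(X,Y)$, take two ballots $X\cup\overline Y$, one ballot $\overline X$ and two ballots $Y$. They contribute $2H_{x+1-y}+(1-x)+2y=3+xy$. Hence $6|w_1|$ further voters suffice. ∎

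### 4.3 Level up: A Cyclic Counter

**Construction 3 [Counter].** Fix integers $B_1,\dots,B_h\ge2$. *Level* $i\in[h]$ has two columns, each with one candidate for every element of $\mathbb Z_{3B_i}$. We write $p_i,q_i$ for the selected elements. Two further columns form level $h+1$ and supply the *input*, which consists of integers $p_{h+1},q_{h+1}$ with $p_{h+1}\in\{q_{h+1},q_{h+1}+1\}$.

Every $p_i$ and $q_i$ has a well-defined residue modulo $3$. For a residue $r$ modulo $3$, define the arc
$$J_i(r)=\{rB_i,\ rB_i+1,\ \dots,\ rB_i+B_i\}\subseteq\mathbb Z_{3B_i}.$$
A setting of the counter is *feasible* if, for all $i\in[h]$,
$$p_i\in\{q_i,q_i+1\}\qquad\text{and}\qquad p_i,q_i\in J_i(q_{i+1})\cap J_i(p_{i+1}-1).\tag{5}$$
Level $i$ is *closed at $r$* if $p_i=q_i=r$, and *open at $r$* if $q_i=r$ and $p_i=r+1$.

Let $\bar p_i,\bar q_i\in\{0,\dots,3B_i-1\}$ be the residues of $p_i-B_iq_{i+1}$ and $q_i-B_iq_{i+1}$ modulo $3B_i$. Define
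$$T_0=0,\qquad T_i=B_i(T_{i-1}+2),\qquad \rho_i=\sum_{j=1}^i\big(\bar p_j+(T_{j-1}+1)\,\bar q_j\big).$$
The next lemma shows that $\rho_i$ counts the steps taken by the first $i$ levels in their current run.

**Lemma 11.** *Let $0\le i\le h$, and fix the setting of level $i+1$.*

1. *If level $i+1$ is closed at $r$, then levels $1,\dots,i$ have exactly one feasible setting, denoted $\sigma_i(r)$, and $\rho_i=0$ there.*
2. *If level $i+1$ is open at $r$, then the feasible settings of levels $1,\dots,i$ form a track of length $T_i$ from $\sigma_i(r)$ to $\sigma_i(r+1)$. Along it, $\rho_i$ takes the values $0,1,\dots,T_i$.*

*Proof.* We use induction on $i$. For $i=0$ there is only the empty setting. Let $i\ge1$ and write $B=B_i$.

In the first case, $J_i(r)\cap J_i(r-1)=\{rB\}$. So level $i$ is closed at $rB$, with $\bar p_i=\bar q_i=0$, and the induction hypothesis applies.

In the second case, condition (5) for level $i$ says that $(\bar p_i,\bar q_i)$ occurs in the list
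$$(0,0),\ (1,0),\ (1,1),\ (2,1),\ \dots,\ (B,B).$$
By induction, these pairs extend to the lower levels as follows.

- The pair $(s,s)$ has the single extension $\sigma_{i-1}(rB+s)$, and there $\rho_i=s(T_{i-1}+2)$.
- The extensions of $(s+1,s)$ form a track from $\sigma_{i-1}(rB+s)$ to $\sigma_{i-1}(rB+s+1)$. Along it, $\rho_i$ rises in unit steps from $s(T_{i-1}+2)+1$ to $(s+1)(T_{i-1}+2)-1$.

Non-consecutive pairs in the list differ in both coordinates. Hence two settings with different pairs differ in exactly one column if and only if the pairs are consecutive and the lower levels agree. Concatenating the pieces therefore gives a track on which $\rho_i$ runs through $0,\dots,T_i$. At its two ends, level $i$ is closed at $rB$ and at $(r+1)B$, so the ends are $\sigma_i(r)$ and $\sigma_i(r+1)$. ∎

**Lemma 12.** *Condition (5) for level $i$ is equivalent to the vanishing of $O(\log^2B_i)$ patterns on levels $i$ and $i+1$. The function $\rho_h$ is a linear combination of $O(\log T_h)$ patterns, with positive integer coefficients of sum $O(T_h)$.*

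*Proof.* Lemma 5 handles the first part of (5). The second part consists of four conditions, each on two columns. Each of them is expressed by three patterns, one for each residue modulo $3$ of the variable at level $i+1$.

Next, with square brackets denoting indicators,
$$\bar p_i=\sum_{r=0}^2\ \sum_{e\ge0:\,2^e<3B_i}2^e\,\big[q_{i+1}\equiv r \ (\mathrm{mod}\ 3)\big]\,\big[\text{binary digit $e$ of $(p_i-rB_i)\bmod 3B_i$ is }1\big].$$
This uses $O(\log B_i)$ patterns with coefficients of sum at most $18B_i$, and the same holds for $\bar q_i$. The coefficients that level $i$ contributes to $\rho_h$ thus sum to at most $18B_i(T_{i-1}+2)=18T_i$. Finally, $\prod_iB_i\le T_h$ and $\sum_iT_i\le2T_h$. ∎

### 4.4 The Final Election

By Theorem 2, we may assume that $\delta\le n/k^3$.

**Parameters.** Put
$$K=k-\Big\lceil\frac{4k}{\ln k}\Big\rceil,\qquad g=\max\{k^2,\lceil4\delta\rceil\},\qquad n'=\Big\lfloor\Big(1-\frac6{\ln k}\Big)n\Big\rfloor.$$
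Then $k^2\le g\le5n/k^3$, so Constructions 1 and 2 apply. Fix either of the two ladders, and let $n_0\le n'$ be its number of voters.

The desired length of a counter run is $T=\lfloor Kg/\delta\rfloor-K$. Since $4\le g/\delta\le k^2L$, we have $2k\le T\le e^{2k}$. Define $S_0=0$ and $S_i=k(S_{i-1}+2)$, and let $h\ge1$ be the largest index with $S_h\le T$. From $k^h\le S_h$ we get $2h\le k-K$.

Choose $B_1=\dots=B_{h-1}=k$ and $B_h=\lfloor kT/S_h\rfloor$. As $S_h\le T<S_{h+1}\le2kS_h$, we have $k\le B_h\le2k^2$. Moreover, $T_h=B_hS_h/k$ lies between $(1-\frac1k)T$ and $T$. Consequently,
$$\Big(1-\frac2k\Big)\frac{Kg}\delta\ \le\ K+T_h\ \le\ \frac{Kg}\delta.\tag{6}$$

**Candidates.** There are $k$ columns: the $K$ ladder columns, the $2h$ counter columns, and $k-K-2h$ columns with one dummy candidate each. The input of the counter is
$$(p_{h+1},q_{h+1})=(z_{K-1},z_K).$$
There are $K(R+1)+O(k^2)\le n$ candidates.

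**Voters.** We start with three groups.

1. The $n_0$ voters of the ladder keep their ballots.
2. Each of the $k-K$ columns outside the ladder gets $\gamma=\lfloor n_0/K\rfloor$ guards. There are at most $5n/\ln k$ of these voters.
3. A group of $n_1$ voters realises
$$\Phi=\delta\rho_h-(g-\delta)\,\chi,\qquad\text{where }\chi=\big|\{i<K:\ z_i\not\equiv z_K\ (\mathrm{mod}\ 2)\}\big|.$$

The function $\chi$ is a sum of $2(K-1)$ patterns. By Lemma 12 and (6), $\Phi$ is therefore a combination of $O(k)$ patterns. Its coefficients lie in $\frac1L\mathbb Z$, and their absolute values sum to $O(\delta T_h+Kg)=O(kg)$. By Lemma 10, we can take $n_1=O(k^3+kg)=O(kg)$.

**The track.** Let $\mathcal F$ be the set of transversals that satisfy (4) and (5).

**Lemma 13.** *The set $\mathcal F$ can be ordered as a track of length $R(K+T_h)$ whose forward swaps are good. Each forward swap either changes a counter column or takes the ladder from some $W_t$ to $W_{t+1}$.*

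*Proof.* By (4), the ladder part of a member of $\mathcal F$ is some $W_t$. Write $t=rK+i$ with $0\le i<K$, so that $\chi=i$. We apply Lemma 11.

- If $i\le K-2$, the input is closed at $r$, and the counter must be in the setting $\sigma_h(r)$.
- If $i=K-1$, the input is open at $r$, and the feasible settings form a track from $\sigma_h(r)$ to $\sigma_h(r+1)$.

Two members of $\mathcal F$ with different ladder parts differ in exactly one column if and only if these parts are consecutive and the counter settings agree. Hence $\mathcal F$ is a track. Each of its $R$ rounds consists of swaps in ladder columns $1,\dots,K-1$, then $T_h$ counter swaps, and then one swap in column $K$.

Guards contribute nothing to these swaps. A swap in a ladder column other than $K$ raises $\chi$ by one and leaves $\rho_h$ unchanged. By (L1), it gains at least $g-(g-\delta)=\delta$. A counter swap raises $\rho_h$ by one and gains exactly $\delta$. The swap in column $K$ takes $\rho_h$ from $T_h$ to $0$ and $\chi$ from $K-1$ to $0$. By (L1) and (6), it gains at least
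$$g-\delta T_h+(K-1)(g-\delta)=Kg-\delta(K+T_h)+\delta\ge\delta.\qquad∎$$

### 4.5 Controlling the Pivoting Rule

Let $F\in\mathcal F$ have ladder part $W_t$. Call a candidate $b\notin F$ *eligible at $F$* if $b$ lies outside the ladder or is eligible at $W_t$ in the sense of Definition 6.

**Lemma 14.** *Every swap $(a,b)$ at $F$ with $b$ eligible has gain at most $P:=n_1+7g+1$.*

*Proof.* The third group of voters contributes at most $n_1$. We bound the contribution of the first two groups, evaluating $\Delta$, $\mathrm{loss}$ and $\mathrm{add}$ in the ladder.

- If $a$ and $b$ both belong to the ladder, the contribution is at most $7g$ by (L3).
- If neither does, it is $0$ or $-\gamma/2$.
- If only $a$ does, it is $\gamma/2-\mathrm{loss}(W_t,a)$, which is at most $0$ by (L2).
- If only $b$ does, it is $\mathrm{add}(W_t,b)-\gamma$. By (2), some $a'\in W_t$ has $\mathrm{loss}(W_t,a')\le n_0/K$. Then (1) and (L3) give
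$$\mathrm{add}(W_t,b)\le\Delta(W_t,a',b)+\frac{n_0}K\le7g+\gamma+1.\qquad∎$$

*Proof of Theorem 9.* We have $\mathrm{Forced}\le\mathrm{Best}$ and $n/\delta\ge k^2/2$, so Theorem 1 gives all the upper bounds. For $\delta>n/k^3$, the lower bounds are given by Theorem 2.

For $\delta\le n/k^3$, take the election of Section 4.4 and put $\xi=n/g\ge k^3/5$. Since $R\le\xi$ and every $B_i\le2k^2$, Lemmas 5 and 12 show that $\mathcal F$ is $O(\log^2\xi)$-simple. Apply Lemma 4 with the value $P=O(kg)$ from Lemma 14. This adds
$$O(k^2g\log^2\xi)=O\Big(nk^2\,\frac{\log^2\xi}\xi\Big)=O\Big(n\,\frac{\log^2k}k\Big)$$
voters, and $n_1$ obeys the same bound. The total number of voters is therefore at most
$$\Big(1-\frac6{\ln k}\Big)n+\frac{5n}{\ln k}+O\Big(n\,\frac{\log^2k}k\Big)\le n.$$

The forward swaps remain good, and no other swap at a member of $\mathcal F$ that brings in an eligible candidate is good. Start the algorithm at the first committee of $\mathcal F$.

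If the ladder is strong, all non-members are eligible. The execution is then forced and follows the whole track.

If the ladder is weak, order the candidates outside the ladder first, followed by the ladder candidates in order of time. At each committee of $\mathcal F$, the eligible candidates form an initial segment of the non-members. By Lemma 13, this segment contains the candidate brought in by the forward swap. So lexicographic better response follows the whole track.

In both cases, (6) shows that the number of swaps is at least
$$R(K+T_h)\ge\Big(1-\frac2k\Big)\frac{gKR}\delta.$$
Now apply Lemma 7 or Lemma 8, using $n'=(1-O(1/\log k))\,n$ and $H_K=H_k-o(1)$. ∎

### 4.6 Extension to Linearly Many Candidates

The counter alone already attains the optimal base $e$ of the exponential, and it needs few candidates.

**Proposition 15.** *For all sufficiently large $k$, there is an election with committee size $k$, at most $27k$ candidates and $O(k^4)$ voters in which $0^+$-ls-PAV has a forced execution with at least $L$ swaps.*

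*Proof.* Take a counter with all $B_i=9$, and let $h$ be the least index with $T_h\ge L$. Then $T_h\le9(L+2)$. Also $9^{h-1}\le L=e^{(1+o(1))k}$, and $\ln9>2$, so $2h+2\le k$.

Add $k-2h$ columns with one candidate each, two of which supply the input $(1,0)$. By Lemmas 11 and 12, the feasible settings form an $O(1)$-simple track of length $T_h$. By Lemmas 10 and 12, $O(k^3)$ voters realise $\rho_h/L$, and every forward swap then gains $1/L$. Apply Lemma 4 with $P$ equal to the number of these voters. ∎

## 5 Discussion

For $n\ge k^5$ and $\varepsilon\le n/k^2$, the elementary bound $nH_k/\delta$ is asymptotically attained by lexicographic better response. Best response improves on it by a factor of $(2+o(1))\ln k$, and no pivoting rule can asymptotically improve on best response. These statements count the swaps performed in the worst case. They are compatible with the experiments in [5], which count the swaps examined and favour better response.

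Our initial committees are specially constructed, and Theorem 9 uses more than linearly many candidates. The $2^{\Omega(k)}$ bound of Neoh and Teh [8] needs only $2k$ candidates, and they also prove such a bound for several natural initial committees. We do not obtain exact asymptotics under those restrictions.

Some lower bound on $n$ is necessary. The score depends only on the multiset of satisfactions, so it takes at most $\binom{n+k}{k}$ values, which is $e^{o(k)}$ when $n=o(k)$. By Proposition 15, the fewest voters that can force $e^{(1-o(1))k}$ swaps thus lies between $\Omega(k)$ and $O(k^4)$. We leave its order of growth open.

## A Omitted Proofs

### Proof of Lemma 7

**Size.** There are $n_0=K\nu\le n'$ voters. Every block has weight in $[g,g+1)$. The integers in $(\nu,U\nu]$ have total weight $\nu(H_U-1)$, and those after the last block have total weight below $g$. Hence $(R+1)(g+1)\ge\nu(H_U-1)$. Using $g\ge K$ and $gK\le2n'/K$, we obtain
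$$gKR\ge\frac g{g+1}\,K\nu\,(H_U-1)-gK\ge(H_K-O(1))\,n'.$$
Each weight is at least $1/U$, so a block contains at most $(g+1)U\le\nu$ integers. In particular, no two of its elements $u\nu+s$ have the same $s$.

**(L1).** Consider the forward swap from $c_{i,r-1}$ to $c_{i,r}$. Every supporter of $c_{i,r-1}$ also supports $c_{i,r}$. The additional supporters are the voters $(i-u,s)$ for which $u\nu+s$ lies in block $r$.

For such a voter, $u'\nu+s\le\theta_{r-1}$ whenever $u'<u$, and $u'\nu+s>\theta_r$ whenever $u'>u$. All current members lie in row $r-1$ or row $r$, so her satisfaction rises from $u$ to $u+1$. The gain therefore equals the weight of block $r$, which lies in $[g,g+1)$.

**(L2).** Voter $(i,s)$ approves all of column $i$, so every satisfaction is at least $1$. By (2), the losses of the members of $W_t$ sum to $K\nu$. If $K$ divides $t$, cyclic symmetry shows that each of them equals $\nu$.

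Follow the loss of the member in a fixed column through one round. When that column moves, the loss rises by the gain of the swap, which is below $g+1$. When another column moves, no satisfaction falls, so the loss does not rise. Since it starts and ends the round at $\nu$,
$$|\mathrm{loss}(W_t,a)-\nu|\le g+1\qquad\text{for all }t\text{ and all }a\in W_t.\tag{7}$$
As $g+1\le\nu/U\le\nu/2$, this proves (L2).

**(L3).** Let $b$ be eligible at $W_t$, and let $b'$ be the member of $W_t$ in the same column. If $b$ is earlier than $b'$, every supporter of $b$ supports $b'$. Otherwise $b$ has time $t+1$, and its additional supporters satisfy
$$\sum\frac1{u_v}\le2\sum\frac1{u_v+1}<2(g+1).$$
In either case, comparing voter by voter and using (7) gives
$$\Delta(W_t,a,b)\le\sum_{v:\,b\in A_v}\frac1{u_v}-\mathrm{loss}(W_t,a)\le\mathrm{loss}(W_t,b')+2(g+1)-\mathrm{loss}(W_t,a)\le4(g+1)\le7g.\qquad∎$$

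### Proof of Lemma 8

**Size.** The number of voters is
$$n_0=\mu D(KR+2D)+6\mu K(R+2)\le\mu K(R+2)(D+6)\le n'.$$
Since $g\ge K$, we have $\mu(D+6)=2g\,(1+O(K^{-1/2}))$. Together with $n'/(gK)\ge K/2$, this gives $R\ge4$ and $gKR\ge(\frac12-O(K^{-1/2}))\,n'$.

We use three facts below.

- Since $2D<K$, the three parts of a ballot of type $(s,d)$ lie in different columns.
- We have $|W_t\cap X_\tau|=[\tau\le t]$ for every integer $\tau$. So type $(s,d)$ has satisfaction $[s-d\le t]+[s>t]+[s+d\le t]$ at $W_t$. This is always $1$ or $2$, and it is $1$ if $s>t+D$.
- Each residue class modulo $K$ has exactly $R$ elements in $[KR]$, and at most $R+2$ elements in $[1-2D,\,KR+2D]$.

**(L1).** Consider the swap from $W_{t-1}$ to $W_t$. For each $d\in[D]$, voters of types $(t+d,d)$ and $(t-d,d)$ gain $\frac12$, and voters of type $(t,d)$ lose $\frac12$. No other voter is affected, so the gain is $\mu D/2\ge g$.

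**(L2).** Let $a\in W_t$, and consider the $R$ values $\tau\in[KR]$ congruent to the column of $a$.

If $\tau\le t$, then $a\in X_\tau$. So $a$ is approved by the $2D$ types $(\tau\pm d,d)$, each of which has satisfaction at most $2$. If $\tau>t+D$, then $a\in\overline{X_\tau}$. So $a$ is approved by the $D$ types $(\tau,d)$, each of which has satisfaction $1$.

At most one $\tau$ falls in neither case, and different values of $\tau$ give different types. Thus
$$\text{the non-guards contribute at least }\mu D(R-1)\text{ to }\mathrm{loss}(W_t,a).\tag{8}$$
Including the guards and using $R\ge4$, we get
$$\mathrm{loss}(W_t,a)\ge\mu D(R-1)+6\mu(R+2)\ge\tfrac12\,\mu(R+2)(D+6)\ge\frac{n_0}{2K}.$$

**(L3) within a column.** Such a swap changes $|W\cap X_\tau|$ for some values $\tau\in[KR]$ in a single residue class. Each voter is affected by at most one of these values, so their effects add up.

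Suppose first that $b$ is later than $a$. Then all these values exceed $t$. For each such $\tau$ and each $d$, voters of types $(\tau\pm d,d)$ gain at most $\frac12$. Voters of type $(\tau,d)$ lose at least $\frac12$, and they lose $1$ if $\tau>t+D$. Only a value $\tau\in(t,t+D]$ can therefore have a positive effect. There is at most one such value, so the gain is at most $\mu D/2$.

If $b$ is earlier than $a$, voters of types $(\tau\pm d,d)$ lose at least $\frac12$, and voters of type $(\tau,d)$ gain at most $\frac12$. The gain is then negative.

**(L3) across columns.** There are at most $R+2$ values $\tau\in[1-2D,\,KR+2D]$ congruent to the column of $b$. For each of them, $b$ lies in exactly one of $X_\tau$ and $\overline{X_\tau}$, which accounts for at most $2D$ supporting types. All satisfactions are at least $1$, so the non-guards contribute at most $\mu D(R+2)$ to $\mathrm{add}(W_t,b)$.

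Next, we count the voters who approve both $a$ and $b$. There are six ways to choose which parts of the ballot contain $a$ and $b$. Given this choice, the two columns determine $d$ or $2d$ modulo $K$, and hence determine $d$, because $2D<K$. They then determine $s$ modulo $K$. So there are at most $6\mu(R+2)$ common supporters, and each contributes at most $\frac12$ to the last sum in (1).

The guards contribute $-3\mu(R+2)$ to the gain. By (1) and (8),
$$\Delta(W_t,a,b)\le\mu D(R+2)-\mu D(R-1)+3\mu(R+2)-3\mu(R+2)=3\mu D.$$
Every swap at $W_t$ thus gains at most $3\mu D\le6g+3D\le7g$. ∎
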